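# Two Smoothed Potentials Break the Curse of Dimensionality for Schrödinger Bridges, and One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformed Schrödinger potential $g^\star$ is smooth however rough the marginals are. It has therefore been proposed to learn it over a structured class in order to escape the curse of dimensionality. We show that this cannot work for $g^\star$ alone. Even if $\log g^\star$ is uniformly close to one of two known functions and the spectral gap is constant, every estimator needs $2^{d/2-O(1)}$ samples. It does work when both potentials are propagated to a common intermediate time. There the Schrödinger system is linear in the marginals, and we derive from it a bounded risk with a global error bound. The empirical minimizer over any finite class $\mathcal G$ recovers $g^\star$ and the laws of both half-bridges with squared error of order $\gamma^{-2}(\text{approximation error}+\log|\mathcal G|/n)$. Here $\gamma$ is the spectral gap of the true bridge, and the hidden constant is universal. The reference may be any Markov process with positive transition densities, and the marginals may be singular or heavy-tailed. The rate is minimax optimal in $|\mathcal G|$, $\gamma$ and $n$.

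## 1 INTRODUCTION

Fix a reference Markov process on $\mathbb R^d$ with transition densities $q_s$, and two probability measures $\rho_0,\rho_T$. Their Schrödinger bridge draws its endpoints from the coupling of $\rho_0$ and $\rho_T$ of the form

$$\pi^\star(dx,dy)=\nu_0(dx)\,q_T(x,y)\,\nu_T(dy),\tag{1}$$

and joins them by a bridge of the reference process. For regular marginals this process minimizes relative entropy to the reference under the marginal constraints [Léonard, 2014]. We observe unpaired i.i.d. samples $X_1,\dots,X_N\sim\rho_0$ and $Y_1,\dots,Y_M\sim\rho_T$, and write $n=\min(N,M)$.

Belomestny et al. [2026a,b] proposed to learn the transformed potential $g^\star(y)=\int q_T(x,y)\nu_0(dx)$ by empirical risk minimization (ERM). Their risk is the residual of the equation

$$g=\mathcal C[g],\qquad \mathcal C[g](y)=\int\frac{q_T(x,y)\,\rho_0(dx)}{\int q_T(x,y')\,g(y')^{-1}\rho_T(dy')}.\tag{2}$$

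The appeal is that $g^\star$ has been smoothed by the kernel, and that a hypothesis class can encode structure, which should pay off in high dimension. They bound the squared error by $n^{-1/2}\log^{d/2}\max(N,M)$, for the Gaussian kernel and on the event that the estimator is already near $g^\star$. They ask for a $1/n$ rate, a global bound, gains from structure, general kernels and control of the path measure.

Behind these requests lies one question. *If the smoothed potential is close to a small class, is the sample complexity governed by the size of that class?* For $g^\star$ alone we show that the answer is no. It becomes yes for the following pair of smoothed potentials. Fix $t\in(0,T)$ and set

$$\alpha^\star(z)=\int q_t(x,z)\,\nu_0(dx),\qquad \beta^\star(z)=\int q_{T-t}(z,y)\,\nu_T(dy).$$

Write $K\beta(x)=\int q_t(x,z)\beta(z)dz$ and $L\alpha(y)=\int\alpha(z)q_{T-t}(z,y)dz$. Then $g^\star=L\alpha^\star$, the bridge has density $\alpha^\star\beta^\star$ at time $t$, and $(\alpha^\star,\beta^\star)$ solves

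$$\alpha(z)=\int\frac{q_t(x,z)}{K\beta(x)}\,\rho_0(dx),\qquad \beta(z)=\int\frac{q_{T-t}(z,y)}{L\alpha(y)}\,\rho_T(dy).\tag{3}$$

In contrast to (2), no unknown measure appears in a denominator.

**Contributions**

- We construct from (3) a bounded risk that controls the error globally (Theorem 2.1).
- We prove an oracle inequality with a universal constant for its empirical minimizer (Theorem 2.2), and a matching lower bound (Theorem 2.4).
- We prove that approximate knowledge of one smoothed potential leaves the problem exponentially hard for every estimator (Theorem 2.5).
- We obtain polynomial sample complexity for two families of marginals that may be singular and have high intrinsic dimension (Section 3).

**Related literature** Plug-in estimators attain parametric rates. Their constants grow exponentially, either in the squared diameter divided by $T$ [Rigollet and Stromme, 2025] or in an intrinsic dimension [Pooladian and Niles-Weed, 2025, Maeda et al., 2025]. Belomestny [2026] obtains polynomial dependence on the regularization under envelope and residual-stability conditions. Leung et al. [2026] show that a curse of dimensionality is unavoidable for unstructured estimation of the coupling density.

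Bounds in terms of a hypothesis class are given by Korotin et al. [2024], Puchkin et al. [2026] and Patarusau et al. [2026]. These works model the endpoint potential $\nu_T$, which is as rough as $\rho_T$ and must have a density. The nearly $1/n$ rates in the last two require a sufficiently mixing Ornstein–Uhlenbeck reference. In unregularized transport, structure on a single potential is enough [Divol et al., 2025]. Theorem 2.5 shows that the entropic problem is different.

The factorization $\alpha^\star\beta^\star$ goes back to Schrödinger [Léonard, 2014]. Fitting forward and backward objects together is common in algorithms [De Bortoli et al., 2021, Peluchetti, 2024]. Estimation through pairwise tests is due to Le Cam [1973] and Birgé [1983], and our min–max rule follows the $\rho$-estimators of Baraud et al. [2017]. Approximation from above is the bracketing device of likelihood theory [Wong and Shen, 1995]. The collision argument in Appendix B is standard in distribution testing. To our knowledge, the statistic (4), the identity (7) and the construction behind Theorem 2.5 are new.

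## 2 MAIN RESULTS

We use three assumptions.

**(Q)** The densities $q_t$ and $q_{T-t}$ are strictly positive.

**(S)** There are $\sigma$-finite measures $\nu_0,\nu_T$ such that (1) has marginals $\rho_0,\rho_T$.

**(G)** There are $\gamma\in(0,1]$ and $\omega\ge0$ such that, for $(X,Y)\sim\pi^\star$ and all measurable $f_0,f_T$ with values in $[0,1]$,
$$\operatorname{Var}f_0(X)+\operatorname{Var}f_T(Y)\le\gamma^{-1}\,\mathbb E\big(f_0(X)-f_T(Y)\big)^2+\omega .$$

Assumption (S) says that the bridge exists. Assumption (G) holds with $\omega=0$ when the maximal correlation of $X$ and $Y$ is at most $1-\gamma$. The square of this correlation is the $L^2(\rho_T)$ operator norm of the linearization of $\mathcal C$ at $g^\star$, acting on centered relative perturbations. Thus $\gamma$ is a spectral gap at the solution only. When (G) holds with $\omega=0$ we say that the bridge *has gap $\gamma$*.

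Allowing $\omega>0$ makes (G) unrestrictive. It always holds with $\omega=(\rho_0\otimes\rho_T)\{d\pi^\star/d(\rho_0\otimes\rho_T)<\gamma\}$, which tends to zero with $\gamma$.

A *pair* is $\theta=(\alpha,\beta)$ with $\alpha,\beta:\mathbb R^d\to(0,\infty)$ such that $m_\theta=\alpha\beta$ is a probability density, $K\beta<\infty$ $\rho_0$-a.e. and $L\alpha<\infty$ $\rho_T$-a.e. It defines a forward and a backward half-bridge,
$$F_\theta(dx,dz)=\rho_0(dx)\frac{q_t(x,z)\beta(z)}{K\beta(x)}dz,\qquad B_\theta(dz,dy)=\rho_T(dy)\frac{\alpha(z)q_{T-t}(z,y)}{L\alpha(y)}dz .$$
Let $m^F_\theta,m^B_\theta$ be the densities of their $z$-marginals. System (3) reads $m_\theta^F=m_\theta=m_\theta^B$. A star denotes the objects attached to $\theta^\star=(\alpha^\star,\beta^\star)$. The rescaled pair $\theta_c=(c\alpha,\beta/c)$ has the same $F$, $B$ and $m$ as $\theta$.

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\ell_\rho^2(g,g')=\inf_{c>0}\int\min\{1,\log^2(cg/g')\}\,d\rho$. Both $h$ and $\ell_\rho$ satisfy the triangle inequality. Our loss is
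$$\mathcal E(\theta)=h^2(F_\theta,F^\star)+h^2(B_\theta,B^\star)+\ell^2_{\rho_0}(K\beta,K\beta^\star)+\ell^2_{\rho_T}(L\alpha,g^\star).$$
Inserting reference bridges does not change $h$. Hence the first two terms are squared distances between path measures on $[0,t]$ and on $[t,T]$. The quality of an approximation is measured by
$$\Delta(\theta)=\mathcal E(\theta)+h^2(m_\theta,m^\star),\qquad \kappa(\theta)=\operatorname{ess\,sup}\frac{\alpha^\star}{\alpha}\cdot\operatorname{ess\,sup}\frac{\beta^\star}{\beta}\ \ge 1 .$$

We now define the risk. For two pairs $\theta,\theta'$ put
$$s=\frac{\alpha'}{\alpha+\alpha'},\quad r=\frac{\beta}{\beta+\beta'},\quad \varphi_0=\frac{K((\beta+\beta')s)}{K(\beta+\beta')},\quad \varphi_T=\frac{L((\alpha+\alpha')r)}{L(\alpha+\alpha')}.$$
These four functions take values in $[0,1]$ and do not involve the marginals. Define

$$S(\theta,\theta')=2\int\varphi_0\,d\rho_0-2\int\varphi_T\,d\rho_T+\int(m_\theta-m_{\theta'})\big[s(1-s)+r(1-r)\big]dz.\tag{4}$$

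Let $\widehat S$ be the same expression with the empirical measures in place of $\rho_0,\rho_T$. Exchanging $\theta$ and $\theta'$ replaces each of the four functions by one minus itself, so $S$ and $\widehat S$ are antisymmetric.

To fix the scale, let $c=c(\theta,\theta')$ be the unique solution of $\int\frac{c\alpha'}{\alpha+c\alpha'}\,m_{\theta'}\,dz=\frac12$. For a finite class $\mathcal G$ of pairs, set
$$\mathcal R(\theta)=\sup_{\text{all pairs }\theta'}S\big(\theta,\theta'_{c(\theta,\theta')}\big),\qquad \widehat{\mathcal R}(\theta)=\max_{\theta'\in\mathcal G}\widehat S\big(\theta,\theta'_{c(\theta,\theta')}\big),\qquad \widehat\theta\in\arg\min_{\mathcal G}\widehat{\mathcal R}.$$
The estimator does not use $\gamma$ or $\omega$. Below, $C$ and $\lesssim$ refer to universal constants.

**Theorem 2.1.** *Under (Q), (S), (G), we have $\mathcal R(\theta^\star)=0$, and every pair $\theta$ satisfies*
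$$\mathcal E(\theta)\lesssim\gamma^{-1}\mathcal R(\theta)+\omega .$$

The main result is the empirical counterpart of this bound.

**Theorem 2.2.** *Under (Q), (S), (G), for every finite class $\mathcal G$ and every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\mathcal E(\widehat\theta)\lesssim\frac1{\gamma^2}\Big(\min_{\theta\in\mathcal G:\ \kappa(\theta)\le4/3}\Delta(\theta)+\frac{\log(4|\mathcal G|/\eta)}n\Big)+\omega.\tag{5}$$

*The minimum in (5) may be replaced by $\min_{\theta\in\mathcal G}\log\kappa(\theta)$.*

The condition $\kappa\le4/3$ concerns only the comparison element. The other members of $\mathcal G$ are unrestricted. The proof uses no structure of $\mathbb R^d$, and $t$ may be arbitrarily close to $T$.

For the Brownian reference, $q_s(x,\cdot)=\mathcal N(x,sI)$, ordinary uniform approximation on a ball is enough. Write $\mathbb B_R$ for the centered ball of radius $R$, $\operatorname{osc}=\sup-\inf$, and $v=t(T-t)/T$.

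**Corollary 2.3.** *Let the reference be Brownian, let both marginals be supported in $\mathbb B_R$, and assume (G). Put $R_n=3R+\sqrt{vd}+\sqrt{2v\log n}$. Let $\mathcal F$ be a finite class of couples $(u,\tilde u)$ of bounded measurable functions on $\mathbb B_{R_n}$, and let*
$$\varepsilon=\min_{\mathcal F}\Big\{\operatorname*{osc}_{\mathbb B_{R_n}}(u-\log\alpha^\star)+\operatorname*{osc}_{\mathbb B_{R_n}}(\tilde u-\log\beta^\star)\Big\}.$$
*For an explicit class $\mathcal G$ built from $\mathcal F$, with probability at least $1-\eta$,*
$$\mathcal E(\widehat\theta)\lesssim\gamma^{-2}\big(\varepsilon^2+n^{-1}\log(4|\mathcal F|/\eta)\big)+\omega .$$

The stochastic term in (5) cannot be improved.

**Theorem 2.4.** *Let the reference be Brownian on $\mathbb R^2$. For all $\gamma\in(0,1/4]$ and $k,N,M\ge1$ there are $2^k$ couples of marginals with gap $\gamma$ such that every estimator $\widetilde\theta$ satisfies, for at least one of them,*
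$$\mathbb E\,\mathcal E(\widetilde\theta)\gtrsim\min\{1,\ k/(\gamma^2n)\}.$$

The class of the $2^k$ true pairs has zero approximation error, so this matches Theorem 2.2. Finally, the second potential cannot be dispensed with.

**Theorem 2.5.** *Let the reference be Brownian and let $\varepsilon>0$. There is $d_0=d_0(\varepsilon,t,T)$ such that, for every $d\ge d_0$, there exist two positive functions $\alpha_1,\alpha_2$ on $\mathbb R^d$ and a finite family of couples of marginals with the following properties.*

1. *Each member is supported in the ball of radius $2\sqrt{Td\log d}$ and has gap $1/8$.*
2. *For each member, after rescaling the potentials, $\sup_{\mathbb R^d}|\log(\alpha^\star/\alpha_i)|\le\varepsilon$ for some $i\in\{1,2\}$. Consequently $\sup_{\mathbb R^d}|\log(g^\star/L\alpha_i)|\le\varepsilon$.*
3. *If $N+M\le2^{(d-d_0)/2}$, then every estimator $\widehat g$ satisfies $\mathbb P\big(\ell_{\rho_T}(\widehat g,g^\star)\ge10^{-3}\big)\ge1/3$ for some member.*

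The error level $10^{-3}$ does not depend on $\varepsilon$. So no oracle inequality with polynomial dependence on $d$ can be stated in terms of a class for $g^\star$ alone, whatever risk is minimized. In contrast, suppose that both log-potentials are uniformly $\varepsilon$-close to those of one of two known pairs. Then Theorem 2.2 and Lemma A.1 give loss $O(\varepsilon^2+1/n)$ at constant gap.

### 2.1 SKETCH OF THE PROOF

We state the two ingredients of the upper bounds and deduce Theorems 2.1 and 2.2 from them. The remaining proofs are in the appendices.

For pairs $\theta,\theta'$ let
$$\sigma=\frac{K\beta}{K(\beta+\beta')},\qquad\tau=\frac{L\alpha'}{L(\alpha+\alpha')},\qquad\psi(s,r)=\frac{s^2}r+r,$$
and let $A=A_F+A_B$, where
$$A_F=\int\frac{(s-\sigma)^2+(r-\sigma)^2}{r}\,dF_\theta,\qquad A_B=\int\frac{(s-\tau)^2+(r-\tau)^2}{1-s}\,dB_\theta .$$
If $A$ is small, then $s$ and $r$ are close both to a function of $x$ and to a function of $y$. Assumption (G) then forces them to be nearly constant.

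By *time reversal* we mean exchanging $(\beta,K,\rho_0,F)$ with $(\alpha,L,\rho_T,B)$. It turns $(s,r,\sigma,\varphi_0,A_F)$ into $(1-r,1-s,1-\tau,1-\varphi_T,A_B)$.

**Proposition 2.6.** *If $\kappa(\theta)<\infty$, then $A<\infty$,*

$$m^F_\theta\le\kappa(\theta)\,m_\theta,\qquad m_\theta^B\le\kappa(\theta)\,m_\theta,\tag{6}$$

*and*

$$S(\theta,\theta')=-A+\int\psi(s,r)\,(m^F_\theta-m_\theta)\,dz+\int\psi(1-r,1-s)\,(m^B_\theta-m_\theta)\,dz.\tag{7}$$

Thus $S$ tests the two residuals of (3) and subtracts a sum of squares.

*Proof.* Let $c_\alpha,c_\beta$ be the two essential suprema in $\kappa(\theta)$. Since $K\beta\ge K\beta^\star/c_\beta$, the first equation of (3) at $\theta^\star$ gives $m_\theta^F\le c_\beta\alpha^\star\beta\le c_\alpha c_\beta m_\theta$. Time reversal completes (6).

We have $m_{\theta'}-m_\theta=m_\theta\frac{s-r}{r(1-s)}$, and direct algebra gives

$$m_\theta\big[\psi(s,r)+\psi(1-r,1-s)-2\big]=(m_{\theta'}-m_\theta)\big[s(1-s)+r(1-r)\big].\tag{8}$$

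By (8) and (6), all integrals of $\psi$ in (7) are finite. Under $F_\theta$,

$$\mathbb E[\sigma/r\mid X]=1,\qquad\mathbb E[s\,\sigma/r\mid X]=\varphi_0 .\tag{9}$$

Expanding the squares in $A_F$ and using (9), we get
$$A_F=\int\psi(s,r)\,m_\theta^F\,dz-2\int\varphi_0\,d\rho_0 .$$
By time reversal, $A_B=\int\psi(1-r,1-s)m_\theta^B\,dz-2+2\int\varphi_T\,d\rho_T$. Substituting these two formulas and (8) into (4) gives (7). □

**Lemma 2.7.** *Assume (G). Let $\kappa(\theta)\le4/3$ and let $\theta'$ be any pair. Put $\Xi=\Delta(\theta)/\gamma+\gamma\omega$ and $V=(A+\Xi)/\gamma$. Then:*

(a) $\operatorname{Var}_{\rho_0}\varphi_0+\operatorname{Var}_{\rho_T}\varphi_T\lesssim V$;

(b) $S(\theta,\theta')\le-A/4+C\,\Xi$;

(c) *if $\int s\,m_\theta\,dz=1/2$, then $\mathcal E(\theta')\lesssim V$.*

*Proof.* See Appendix A. □

*Proof of Theorem 2.1.* The residuals in (7) vanish at $\theta^\star$ and at its rescalings. Hence $S(\theta^\star,\theta')=-A\le0$, with equality at $\theta'=\theta^\star$, and so $\mathcal R(\theta^\star)=0$. For any $\theta$, take $c=c(\theta,\theta^\star)$. Then $\mathcal R(\theta)\ge-S(\theta^\star_c,\theta)=A$, where $A$ is computed for $(\theta_c^\star,\theta)$. The choice of $c$ is exactly the centering condition in Lemma 2.7(c). That lemma gives $\mathcal E(\theta)\lesssim A/\gamma+\omega$. □

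*Proof of Theorem 2.2.* Let $\theta^\circ$ attain the minimum in (5); if the set is empty there is nothing to prove. Put $H=\log(4|\mathcal G|/\eta)$ and $\Xi=\Delta(\theta^\circ)/\gamma+\gamma\omega$. Consider the $2|\mathcal G|$ deterministic comparisons
$$\big(\theta^\circ,\ \theta_{c(\theta^\circ,\theta)}\big)\quad\text{and}\quad\big(\theta^\circ_{c(\theta,\theta^\circ)},\ \theta\big),\qquad\theta\in\mathcal G .$$
Lemma 2.7 applies to each of them with the same $\Xi$. Apply Bernstein's inequality to the two sample means in $\widehat S$ and take a union bound. With probability at least $1-\eta$, every comparison satisfies

$$\widehat S\le-\frac A4+C\,\Xi+C\sqrt{\frac{(A+\Xi)H}{\gamma n}}+\frac{CH}n\le-\frac A8+\zeta,\qquad\zeta:=C'\Big(\Xi+\frac H{\gamma n}\Big).\tag{10}$$

Comparisons of the first kind give $\widehat{\mathcal R}(\theta^\circ)\le\zeta$. The comparison of the second kind with $\theta=\widehat\theta$ gives, by antisymmetry, $\widehat{\mathcal R}(\widehat\theta)\ge A/8-\zeta$. Since $\widehat{\mathcal R}(\widehat\theta)\le\widehat{\mathcal R}(\theta^\circ)$, this comparison has $A\le16\zeta$. It is centered, so Lemma 2.7(c) yields $\mathcal E(\widehat\theta)\lesssim\zeta/\gamma$, which is (5).

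For the last claim, Lemma A.1 gives $\Delta(\theta)\le20(\kappa(\theta)-1)\lesssim\log\kappa(\theta)$ when $\kappa(\theta)\le4/3$. If $\min_{\mathcal G}\kappa>4/3$, the claim is trivial because $\mathcal E\le6$. □

## 3 EXAMPLES

In this section the reference is Brownian. The assumptions concern only the marginals; both the gap and the approximation property are proved in Appendix C.

**Generative models** Let $\mathcal H$ be a class of $\Lambda$-Lipschitz maps $[0,1]^k\to\mathbb B_R$. Suppose that for every $\zeta\le1$ it contains a uniform $\zeta$-net of size at most $(D/\zeta)^p$. Networks with $p$ bounded weights are the standard case.

**Corollary 3.1.** *If $\rho_0$ and $\rho_T$ are images of the uniform law under unknown members of $\mathcal H$, then for a suitable class $\mathcal G$, with probability at least $1-\eta$,*
$$\mathcal E(\widehat\theta)\lesssim\Big(1+\frac{\Lambda^2R^2}{T^2}\Big)^2\,\frac{p\big[R^2/T+\log\big(Dn(1+R_n/v)\big)\big]+\log(4/\eta)}n .$$

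The latent dimension $k$ does not appear explicitly, and the dependence on $R$ and $1/T$ is polynomial.

**Independent components** In the next model the marginals are nonparametric and need not have densities. The nearly parametric rate comes from the smoothing in $\alpha^\star$ and $\beta^\star$.

**Corollary 3.2.** *Suppose that in a common unknown orthonormal basis, $\rho_0$ and $\rho_T$ are products of arbitrary laws on $[-1,1]$. Then for $n\ge2$ and a suitable class $\mathcal G$, with probability at least $1-\eta$,*
$$\mathcal E(\widehat\theta)\le C_{t,T}\,\frac{d^2\log(nd)+d\log^2(nd)+\log(4/\eta)}n .$$

**Comparison with sample-supported potentials** The Sinkhorn bridge, and the sampler in Belomestny et al. [2026a, Algorithm 2], use a potential of the form $\beta=\sum_jw_j\,q_{T-t}(\cdot,Y_j)$. Every such method needs exponentially many samples in the model of Corollary 3.2.

To see this, let $\rho_0=\delta_0$ and let $\rho_T$ be uniform on $\{-1,1\}^d$. The learned position $Z$ at time $t$ follows a mixture of the laws $\mathcal N(tY_j/T,vI)$. So the event $\{\max_j\langle Z,Y_j\rangle\ge td/(2T)\}$ has learned probability at least $1-e^{-cd}$, with $c=c(t,T)>0$. Under the true bridge, each $\langle Z,Y_j\rangle$ is centered and sub-Gaussian with variance proxy $d(t^2/T^2+v)$. The true probability of the event is therefore at most $Me^{-cd}$.

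## 4 CONCLUSION

Structure on smoothed potentials removes the curse of dimensionality, provided it is imposed on both of them at a common time. The statistical price is then $\log|\mathcal G|/(\gamma^2n)$, for every positive reference kernel and without regularity of the marginals. Approximate structure on the transformed potential alone is not enough.

Three questions remain open.

- Our results are statistical. We do not show that $\widehat{\mathcal R}$ can be minimized in polynomial time.
- Theorem 2.4 uses the potential terms of $\mathcal E$. We have not determined the best power of $\gamma$ for the Hellinger terms alone.
- Our loss is integrated. It does not include the local supremum seminorm of Belomestny et al. [2026a].

---

# Supplementary Material

## A PROOF OF MAIN RESULTS

Let $\mathbb E^\star$ denote expectation over the positions $(X,Z,Y)$ of the true bridge at times $0,t,T$. For probability measures $P,Q$ and bounded $f\ge0$,

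$$\mathbb E_Qf\le2\,\mathbb E_Pf+2\|f\|_\infty h^2(P,Q),\tag{11}$$

$$|\mathbb E_Qf-\mathbb E_Pf|\le2h(P,Q)\sqrt{\operatorname{Var}_Pf}+\|f\|_\infty h^2(P,Q).\tag{12}$$

The first inequality follows from $q\le2p+2(\sqrt q-\sqrt p)^2$. For the second, integrate $f-\mathbb E_Pf$ against $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$.

*Proof of Lemma 2.7.* Write $\Delta=\Delta(\theta)$. Each of $A/\gamma$, $\Delta/\gamma$ and $\omega$ is at most $V$. By (11),
$$J:=\mathbb E^\star\big[(s-\sigma)^2+(r-\sigma)^2+(s-\tau)^2+(r-\tau)^2\big]\le2A+4\Delta .$$
Moreover $\mathbb E^\star(\sigma-\tau)^2\le J$, so (G) gives $\operatorname{Var}_{\rho_0}\sigma\le J/\gamma+\omega\lesssim V$. With $\mu=\int\sigma\,d\rho_0$, it follows that

$$\mathbb E^\star(f-\mu)^2\lesssim V\qquad\text{for }f\in\{s,r,\sigma,\tau\}.\tag{13}$$

By (11), the bounds for $s$ and $r$ also hold under $F_\theta$ and under $B_\theta$.

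**Part (a).** By (9) and Jensen's inequality, $(\varphi_0-\sigma)^2\le\mathbb E_{F_\theta}[(s-\sigma)^2\sigma/r\mid X]$. Hence $\int(\varphi_0-\sigma)^2d\rho_0\le A_F$, and (13) gives $\operatorname{Var}_{\rho_0}\varphi_0\lesssim V$. Time reversal handles $\varphi_T$.

**Part (b).** We bound the first residual term in (7). Let $p=s\sqrt{(1-r)/r}$ and $p_0=\sqrt{r(1-r)}\le\frac12$. Then
$$\psi(s,r)=\psi_1+(p^2-1)_+,\qquad\psi_1=s^2+r+\min(p^2,1)\in[0,3].$$
Since $(p-p_0)^2=(1-r)(s-r)^2/r$, we have

$$\int(p-p_0)^2\,m^F_\theta\,dz\le2A_F.\tag{14}$$

Consider the unbounded part first. The identity $\frac43(p-\frac12)^2-(p^2-1)=\frac13(p-2)^2$ shows that $(p^2-1)_+\le\frac43(p-p_0)^2$. By (6), $m_\theta^F-m_\theta\le m_\theta^F/4$. Therefore
$$\int(p^2-1)_+(m_\theta^F-m_\theta)\,dz\le\tfrac14\cdot\tfrac43\cdot2A_F=\tfrac23A_F .$$

The bounded part $\psi_1$ differs by at most $\frac32|p-p_0|$ from $s^2+r+r(1-r)$, which is a Lipschitz function of $(s,r)$. By (13) and (14), $\operatorname{Var}_{F_\theta}\psi_1\lesssim V$. Also $h^2(m_\theta^F,m_\theta)\le2h^2(F_\theta,F^\star)+2h^2(m_\theta,m^\star)\le2\Delta$. Now (12) and $\Delta\le\gamma\,\Xi$ give
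$$\int\psi_1\,(m_\theta^F-m_\theta)\,dz\lesssim\sqrt{\Delta V}\le\sqrt{\Xi(A+\Xi)} .$$
Time reversal bounds the second residual term in the same way. Thus
$$S(\theta,\theta')\le-A/3+C\sqrt{\Xi(A+\Xi)}\le-A/4+C'\Xi .$$

**Part (c).** The centering condition gives $|\mathbb E^\star s-\frac12|\le h(m_\theta,m^\star)\le\sqrt\Delta$. So (13) holds with $\frac12$ in place of $\mu$. Put
$$b=\frac{\beta'}\beta=\frac{1-r}r,\qquad\bar b=\frac{K\beta'}{K\beta}=\frac{1-\sigma}\sigma .$$
Since $\min(1,\log^2\bar b)\lesssim(\sigma-\frac12)^2$, we get $\ell_{\rho_0}^2(K\beta',K\beta)\lesssim V$.

Next, $dF_{\theta'}/dF_\theta=b/\bar b$. Where $|\sigma-\frac12|\le\frac14$, we have $\bar b\ge\frac13$ and $b+\bar b\ge\frac1{3r}$. As $b-\bar b=(\sigma-r)/(r\sigma)$, on this set
$$\Big(\sqrt{b/\bar b}-1\Big)^2\le\frac{(b-\bar b)^2}{\bar b\,(b+\bar b)}\le144\,\frac{(r-\sigma)^2}r .$$
The remaining values of $x$ have $\rho_0$-measure $\lesssim V$ by Chebyshev's inequality. They contribute at most twice their measure to $h^2(F_{\theta'},F_\theta)$. Hence $h^2(F_{\theta'},F_\theta)\lesssim V$.

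Time reversal gives the same bounds for $\ell^2_{\rho_T}(L\alpha',L\alpha)$ and $h^2(B_{\theta'},B_\theta)$. By the triangle inequality, $\mathcal E(\theta')\lesssim V+\mathcal E(\theta)\lesssim V$. □

**Lemma A.1.** *Let $a,b\ge1$ be functions of $z$ with $\mathbb E^\star(\sqrt{ab}-1)^2\le\delta^2$. Then $\theta=(a\alpha^\star,\ b\beta^\star/\mathbb E^\star[ab])$ satisfies $\kappa(\theta)\le(1+\delta)^2$ and $\Delta(\theta)\le20\delta^2$. In particular, every pair satisfies $\Delta(\theta)\le20(\kappa(\theta)-1)$.*

*Proof.* First, $\kappa(\theta)\le\mathbb E^\star[ab]\le(1+\delta)^2$. On any probability space, $\big\|f/\|f\|_2-1\big\|_2\le2\|f-1\|_2$. Apply this to $\sqrt{ab}$, to $\sqrt b$ given $X$, and to $\sqrt a$ given $Y$. Since $1\le a,b\le ab$, each of the three Hellinger terms is at most $4\delta^2$.

The ratio $K\beta/K\beta^\star$ is proportional to $\bar b=\mathbb E^\star[b\mid X]$, and
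$$0\le\log\bar b\le2(\sqrt{\bar b}-1)\le2\,\mathbb E^\star[(\sqrt b-1)^2\mid X]^{1/2}.$$
With time reversal, each potential term is at most $4\delta^2$.

For the last claim take $a=c_\alpha\alpha/\alpha^\star$ and $b=c_\beta\beta/\beta^\star$, with $c_\alpha,c_\beta$ as in Proposition 2.6. Then $\mathbb E^\star[ab]=\kappa(\theta)$ and $(\sqrt{ab}-1)^2\le ab-1$. □

*Proof of Corollary 2.3.* For $|z|>R_n$ let $\bar z=R_nz/|z|$, and extend $u$ by
$$u(z)=u(\bar z)-\frac{|z|^2-R_n^2}{2t}+\frac{R(|z|-R_n)}t .$$
Extend $\tilde u$ in the same way, with $T-t$ in place of $t$. Let $\mathcal G$ consist of the normalized pairs $(e^u,\ e^{\tilde u}/\int e^{u+\tilde u})$.

The function $\log\alpha^\star(z)+|z|^2/(2t)$ is $R/t$-Lipschitz, because $\nu_0$ is supported in $\mathbb B_R$. So $u-\log\alpha^\star$ increases from $\bar z$ to $z$ by an amount in $[0,2R(|z|-R_n)/t]$, and similarly for $\tilde u$. Note that $1/t+1/(T-t)=1/v$. The best element of $\mathcal G$ is therefore a rescaling of a pair as in Lemma A.1, with
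$$ab\le\exp\big(\varepsilon+2R(|z|-R_n)_+/v\big).$$

Under the true bridge, $|Z|\le R+\sqrt v\,|\xi|$ with $\xi$ standard Gaussian. Put $w=2R+\sqrt{2v\log n}$. Gaussian concentration gives
$$\mathbb E^\star e^{w(|Z|-R_n)/v}\le e^{-w^2/(2v)}\le1/n .$$
Since $w\ge2R$, we may take $\delta^2=(e^{\varepsilon/2}-1)^2+e^\varepsilon/n$. If $\varepsilon$ and $1/n$ are below a universal constant, then $\kappa\le4/3$ and $\Delta\lesssim\varepsilon^2+1/n$, so (5) applies. Otherwise the claim is trivial. □

**Lemma A.2.** *The bridge has gap $p/2$ in each of the following cases.*

(i) *There is a point $o$ with $\pi^\star(X=o\mid Y)\ge p$ almost surely.*

(ii) *The reference is Brownian, $\rho_T$ is supported in $\mathbb B_R$, $\rho_0$ satisfies a Poincaré inequality with constant $C_P$, and $p=(1+C_PR^2/T^2)^{-1}$.*

*Proof.* It suffices to show $\mathbb E\operatorname{Var}(f(Y)\mid X)\ge p\operatorname{Var}f(Y)$ for bounded $f$, since the maximal correlation is then at most $\sqrt{1-p}\le1-p/2$.

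In case (i), let $c=\mathbb E[f(Y)\mid X=o]$. The left side is at least $\mathbb E[1_{X=o}(f(Y)-c)^2]\ge p\operatorname{Var}f(Y)$.

In case (ii), $\nabla_x\mathbb E[f(Y)\mid X=x]=\operatorname{Cov}(f(Y),Y\mid X=x)/T$. Its squared norm is at most $R^2\operatorname{Var}(f(Y)\mid X=x)/T^2$. Apply the Poincaré inequality and the law of total variance. □

## B LOWER BOUNDS

*Proof of Theorem 2.4.* By time reversal we may assume $n=N$. Place $2k$ distinct points $z_{i,\pm}$ on the circle of radius $R$, and let $\rho_T$ be uniform on them. For $\vartheta\in\{-1,1\}^k$ and $\varepsilon\le1/2$ put
$$\nu_0=8\gamma e^{R^2/(2T)}\delta_0+\sum_{i,\pm}(1\pm\varepsilon\vartheta_i)\,\delta_{z_{i,\pm}} .$$
This determines $g^\star$, then $\nu_T=\rho_T/g^\star$, and then $\rho_0$ through (1). As $R\to\infty$,
$$2\pi T\,g^\star(z_{i,\pm})\to8\gamma+1\pm\varepsilon\vartheta_i,\qquad\rho_0(z_{i,\pm})\to\frac1{2k}\Big(1-\frac{8\gamma}{8\gamma+1\pm\varepsilon\vartheta_i}\Big).$$
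For large $R$ we have $\pi^\star(X=0\mid Y)\ge2\gamma$, so the gap is $\gamma$ by Lemma A.2.

In the limit, flipping $\vartheta_i$ only exchanges two masses of $\rho_0$. They are at least $1/(10k)$ and differ by $O(\gamma\varepsilon/k)$. So for large $R$, neighbouring $\vartheta$ give marginals at squared Hellinger distance $\lesssim\gamma^2\varepsilon^2/k$. Take $\varepsilon^2=c\min\{1,k/(\gamma^2N)\}$ with a small universal $c$. Then neighbouring sample laws are within total variation $1/2$. By Assouad's lemma [Tsybakov, 2009, Theorem 2.12], every estimator of $\vartheta$ makes at least $k/4$ errors in expectation, for some $\vartheta$.

Given an estimate $\widehat g$ of $g^\star$, estimate $\vartheta_i$ by the sign of $\widehat g(z_{i,+})-\widehat g(z_{i,-})$. If this sign is wrong, then for every $c'>0$ we have $|\log(c'\widehat g/g^\star)|\ge\varepsilon/4$ at one of the two points. Hence $\mathbb E\,\ell_{\rho_T}^2(\widehat g,g^\star)\ge\varepsilon^2/128$. □

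*Proof of Theorem 2.5.* We build many couples of marginals whose transformed potentials nearly coincide, while their average has a different one. The parameters are chosen in this order: a large even integer $k$, a large $\lambda$, a small $\xi>0$, and a large $d$.

**Step 1: a perturbation that the Laplace transform barely sees.** In $\mathbb R^{2k}$ let $x_{ij}=e_i+e_{k+j}$ for $1\le i,j\le k$. Put $\Theta=(2k+1)(1+\lambda+\log k)$. For $1\le\iota\le k$ define the nonnegative measures
$$w=\sum_{i,j}\delta_{x_{ij}}+ke^\lambda\delta_0+\sum_{l=1}^{2k}\delta_{-\Theta e_l}+e^{-\Theta\lambda}\delta_{(\Theta,\dots,\Theta)},\qquad w_\iota=w+\sum_j(-1)^j\delta_{x_{\iota j}} .$$
Let $\mathcal M(y)=\int e^{\langle x,y\rangle}w(dx)$, and define $\mathcal M_\iota$ likewise. We claim that

$$|\mathcal M_\iota-\mathcal M|\le(e/k)\,\mathcal M\quad\text{on }\mathbb R^{2k}.\tag{15}$$

Fix $y$ and put $\vartheta=\max\{0,\ \max_l(-y_l),\ \sum_ly_l-\lambda\}$. The numbers $y_l+\vartheta$ are nonnegative and sum to at most $\lambda+(2k+1)\vartheta$. Since $\sum_j(-1)^j=0$,
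$$|\mathcal M_\iota(y)-\mathcal M(y)|=e^{y_\iota-\vartheta}\Big|\sum_j(-1)^j\big(e^{y_{k+j}+\vartheta}-1\big)\Big|\le e^{\lambda+(2k+1)\vartheta}.$$
If $(2k+1)\vartheta\le1$, use $\mathcal M(y)\ge ke^\lambda$. Otherwise use $\mathcal M(y)\ge e^{\Theta\vartheta}\ge ke^{\lambda+(2k+1)\vartheta}$. This proves (15).

Let $\mathcal Y=\{\lambda e_1,\dots,\lambda e_{2k}\}$. Call $\lambda e_i$ *row $i$* and $\lambda e_{k+j}$ *column $j$*. The difference $\mathcal M_\iota-\mathcal M$ is zero at every row and equals $(-1)^j(e^\lambda-1)$ at column $j$. So on $\mathcal Y$ the function $g^\circ=18ke^\lambda+\mathcal M_\iota$ does not depend on $\iota$. As $\lambda\to\infty$,

$$\frac{g^\circ}{ke^\lambda}\to20\ \text{ at each row},\qquad\frac{g^\circ}{ke^\lambda}\to20+\frac{(-1)^j}k\ \text{ at column }j.\tag{16}$$

**Step 2: exponentially many hidden copies.** Let $\mathcal A=\{\pm\sqrt{T\log d}\}^{d-2k}$. Let $\Gamma$ be the symmetric stochastic matrix on $\mathcal A$ proportional to $e^{\langle a,a'\rangle/T}$. Its diagonal entries equal $p_d=(1+d^{-2})^{-(d-2k)}$, which tends to $1$. Put $\mu_\iota=\frac13\delta_{\lambda e_\iota}+\frac23\mathrm{Unif}(\mathcal Y)$.

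Given $I=(\iota_a)_{a\in\mathcal A}$, generate $(X,Y)$ as follows. Draw labels $a'\sim\mathrm{Unif}(\mathcal A)$ and $a\sim\Gamma(a',\cdot)$. Draw $y\sim\mu_{\iota_{a'}}$, and set $Y=(Ty/\xi,\,a')$. Then set
$$X=0\ \text{ with probability }\frac{18ke^\lambda}{g^\circ(y)},\qquad X=(\xi x,\,a)\ \text{ with probability }\frac{w_{\iota_a}(x)\,e^{\langle x,y\rangle}}{g^\circ(y)} .$$

The joint law is $e^{\langle X,Y\rangle/T}$ times a function of $X$ and a function of $Y$. It is therefore the coupling (1) for its own marginals $(\rho_0^I,\rho_T^I)$. All possible values of $Y$ have the same norm, so $g^\star\propto g^\circ$ on the support of $\rho_T^I$. By (16), $\mathbb P(X=0\mid Y)\ge7/8$ for large $\lambda$, and Lemma A.2 gives gap $1/8$.

Write $z=(z_1,z_2)\in\mathbb R^{2k}\times\mathbb R^{d-2k}$ and $\chi=(1/t-1/T)/2$. For some constant $c_1>0$ independent of $I$, and up to scale,
$$\alpha^\star(z)=e^{-|z|^2/(2t)}\Big[18ke^\lambda+c_1\sum_{a\in\mathcal A}e^{\langle a,z_2\rangle/t}\int e^{\langle x,\xi z_1/t\rangle-\chi\xi^2|x|^2}\,w_{\iota_a}(dx)\Big].$$
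Define $\alpha_1$ by the same formula with $w$ in place of every $w_{\iota_a}$. Choose $\xi$ so that $e^{-\chi\xi^2|x|^2}\ge1/2$ on the support of $w$. The perturbed atoms $x_{ij}$ all have the same norm, so (15) gives $|\alpha^\star-\alpha_1|\le(2e/k)\alpha_1$. For large $k$ this is property 2.

**Step 3: the averaged marginals.** Let $\bar\rho_0,\bar\rho_T$ be the averages of $\rho_0^I,\rho_T^I$ over uniformly random $I$. Let $\bar g$ and $\alpha_2$ be the potentials $g^\star$ and $\alpha^\star$ of this couple, and let $\bar{\mathcal C}$ be its operator (2). Our family consists of this couple and all the $(\rho_0^I,\rho_T^I)$. The bound on the supports holds for large $d$.

The average $\bar\mu$ of the $\mu_\iota$ gives mass $\frac2{3k}$ to each row and $\frac1{3k}$ to each column. In particular $\rho_T^I\ge\bar\rho_T/2$. Sort the support of $\bar\rho_T$ into three types: rows, even columns and odd columns. Each type has mass at least $1/6$.

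The averaged marginals are invariant under permutations of the first $2k$ coordinates within types, and under sign changes of the other coordinates. The coupling (1) is unique, so it shares these symmetries. Hence its conditional probability $\mathbb P(X=0\mid Y)\propto1/\bar g(Y)$ is constant on each type. Since $\bar\rho_0(\{0\})\ge7/8$, this probability is at least $1-6/8=1/4$. So the averaged couple also has gap $1/8$.

We now show that $\bar g$ is far from $g^\circ$. Substitution in (2) gives, on the support of $\bar\rho_T$,
$$\bar{\mathcal C}[g^\circ](y)=18ke^\lambda+\sum_xw'(x)\,e^{\langle x,y\rangle}.$$
Here $w'(x)$ is the average over $y'\in\mathcal Y$, with weights proportional to $e^{\langle x,y'\rangle}\bar\mu(y')/g^\circ(y')$, of
$$w(x\mid y')=p_d\,\frac{\mathbb E_\iota[\mu_\iota(y')w_\iota(x)]}{\bar\mu(y')}+(1-p_d)\,\mathbb E_\iota w_\iota(x).$$
Away from the atoms $x_{ij}$ we have $w'=w$.

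For $x=x_{ij}$, the following values hold up to errors $O(1/k)+o(1)$ as $\lambda,d\to\infty$. The weights are $2/3$ on row $i$ and $1/3$ on column $j$. The value of $w(x\mid y')$ is $1+(-1)^j/2$ at row $i$ and $1$ at column $j$. Hence $w'(x_{ij})=1+(-1)^j/3$, and $\bar{\mathcal C}[g^\circ]/(ke^\lambda)=20+(-1)^j/3$ at column $j$. Comparing with (16) and using $\log(61/59)>0.033$, we obtain, for large $k,\lambda,d$,
$$\operatorname{osc}\log\big(\bar{\mathcal C}[g^\circ]/g^\circ\big)\ge0.03 .$$

The map $\bar{\mathcal C}$ is order preserving and homogeneous of degree one, so it does not increase the oscillation of log-ratios. It fixes $\bar g$, so the left side is at most $2\operatorname{osc}\log(\bar g/g^\circ)$. Both $\bar g$ and $g^\circ$ are constant on each type. Therefore

$$\ell_{\bar\rho_T}(\bar g,g^\circ)\ge0.0075/\sqrt6>0.003 .\tag{17}$$

**Step 4: the samples do not reveal the difference.** Generate each of the $N+M$ observations as one coordinate of its own draw of $(X,Y)$ from Step 2. Using a single uniformly random $I$ for all draws gives the mixture of the sample laws of the couples $(\rho_0^I,\rho_T^I)$. Using a fresh $I$ for every draw gives the sample law of $(\bar\rho_0,\bar\rho_T)$.

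The labels $(a,a')$ are independent of $I$, and a draw reads only $\iota_a$ and $\iota_{a'}$. So the two experiments can be coupled to agree unless two different draws share a label. Each label is uniform on $\mathcal A$. The probability of a shared label is thus at most $2(N+M)^22^{-(d-2k)}$, which is at most $1/4$ if $d_0\ge2k+3$.

Let $E=\{\ell_{\bar\rho_T}(\widehat g,\bar g)<10^{-3}\}$. If property 3 fails for the averaged couple, then $E$ has probability above $2/3$ under that couple. It then has probability above $2/3-1/4>1/3$ under some $(\rho_0^I,\rho_T^I)$. On $E$, inequality (17) and $\rho_T^I\ge\bar\rho_T/2$ give
$$\ell_{\rho_T^I}(\widehat g,g^\circ)\ge0.002/\sqrt2>10^{-3}.\qquad\square$$

## C FURTHER DETAILS OF THE EXAMPLES

*Proof of Corollary 3.1.* The uniform law on the cube has Poincaré constant $\pi^{-2}$, so $\rho_0$ has Poincaré constant at most $\Lambda^2$. Lemma A.2 gives the gap $\gamma=\frac12(1+\Lambda^2R^2/T^2)^{-1}$.

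Let $G_0,G_T\in\mathcal H$ be the true maps. On the latent cubes, (1) becomes the scaling problem for the kernel $W(a,a')=\exp(\langle G_0(a),G_T(a')\rangle/T)$. Its solution satisfies
$$\frac1{f_0(a)}=\int W(a,a')f_T(a')\,da',\qquad\frac1{f_T(a')}=\int W(a,a')f_0(a)\,da .$$
By Birkhoff [1957], a kernel whose log cross-ratios are at most $\delta$ contracts the oscillation of log-ratios by the factor $\tanh(\delta/4)$. Here $\delta\le4R^2/T$, so the factor is at most $1-e^{-2R^2/T}$.

Replace the maps by elements of a $\zeta$-net, and let $f_0',f_T'$ be the new solution. Then $\log W$ changes by at most $2R\zeta/T$, so
$$\operatorname{osc}\log(f_0/f_0')\le4R\zeta/T+(1-e^{-2R^2/T})\operatorname{osc}\log(f_T/f_T'),$$
and symmetrically. Both oscillations are thus at most $4R\zeta e^{2R^2/T}/T$. Moreover, with $\chi=(1/t-1/T)/2$,
$$\alpha^\star(z)\propto e^{-|z|^2/(2t)}\int f_0(a)\exp\big(\langle G_0(a),z\rangle/t-\chi|G_0(a)|^2\big)\,da .$$
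On $\mathbb B_{R_n}$ the exponent changes by at most $\zeta(R_n+R)/t$. The same argument applies to $\beta^\star$.

Let $\mathcal F$ consist of the log-potentials of all couples of net elements. We have shown $\varepsilon\lesssim\zeta e^{2R^2/T}R_n/v$. Take $\zeta=e^{-2R^2/T}/(n(1+R_n/v))$ and apply Corollary 2.3 with $\log|\mathcal F|\le2p\log(D/\zeta)$. □

*Proof of Corollary 3.2.* Constants here depend on $t$ and $T$. In the unknown basis $O=(o_1,\dots,o_d)$, the coupling $\pi^\star$ is a product of one-dimensional Schrödinger couplings. The density $f$ of each factor with respect to the product of its marginals satisfies
$$f(x,y)f(x',y')\ge e^{-4/T}f(x,y')f(x',y).$$
Integrating in $(x',y')$ gives $f\ge e^{-4/T}$, so each factor has maximal correlation at most $1-e^{-4/T}$. The maximal correlation of a product of independent pairs is the largest of the individual ones [Witsenhausen, 1975]. Hence the gap is $e^{-4/T}$.

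Here $R=\sqrt d$ and $R_n=O(\sqrt{d+\log n})$. Up to an additive constant,
$$\log\alpha^\star(z)=-\frac{|z|^2}{2t}+\sum_{i=1}^d\log\mathcal M_i\big(\langle o_i,z\rangle/t\big),$$
where each $\mathcal M_i$ is the Laplace transform of a probability measure on $[-1,1]$.

Put $w=R_n/t$. On $[-w,w]$ such transforms are at least $e^{-w}$. If the first $J$ moments of two such measures agree within $\zeta$, their transforms differ on $[-w,w]$ by at most $e^w\big(\zeta+2w^{J+1}/(J+1)!\big)$. Taking $J$ and $\log(1/\zeta)$ of order $w+\log(nd)$ makes the logarithms agree within $1/(nd)$. So $\exp O(d+\log^2(nd))$ representatives suffice for each coordinate.

Changing $O$ by $\zeta'$ in operator norm changes the sum by at most $\sqrt d\,R_n\zeta'/t$ on $\mathbb B_{R_n}$. A net of the orthogonal group of size $\exp O(d^2\log(nd))$ makes this at most $1/n$. Treat $\beta^\star$ in the same way. We obtain a class with $\varepsilon=O(1/n)$ and $\log|\mathcal F|=O(d^2\log(nd)+d\log^2(nd))$, and Corollary 2.3 completes the proof. □
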